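# Adaptive Influence Maximization with Few Contingency Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many different seed sets an adaptive policy must be prepared to use before feedback becomes valuable. We work in the independent cascade model, where any $k$ nodes may be seeded and the cascade of each seed is observed for $d$ steps; $d=1$ is myopic feedback. We show that, for finite $d$, a policy whose final seed set has entropy $H$ achieves at most $1+\sqrt{2dH/k}+dH/k$ times the optimal non-adaptive influence spread. Together with a construction, this shows that the adaptivity gap of policies with at most $M$ possible seed sets is $1+\Theta(\sqrt{d\ln M/k})$ whenever $k,M\ge2$ and $d\ln M\le k$, with absolute constants. Under myopic feedback, a constant-factor gain therefore requires a decision tree of size exponential in $k$. Against subexponential trees, both greedy and adaptive greedy are $(1-1/e-o(1))$-approximate. Under full-adoption feedback, in contrast, two seed sets suffice for a constant-factor gain. The main tool is an upper-tail inequality for the conditional expected spread after $d$ steps, which needs no bound on the influence of individual nodes.

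## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a social network [11]. In the adaptive version [9], seeds are chosen one after another, and part of each cascade is observed before the next choice. Peng and Chen [14] studied *myopic feedback*, in which a seed reveals only its own out-edges. They showed that under the independent cascade (IC) model the adaptivity gap lies between $e/(e-1)$ and $4$.

Their analysis represents a policy by a decision tree and samples the seed set at a random leaf. The size of the tree plays no role in their upper bound. Their lower bound, however, uses an enormous tree, in which every seed is picked from exponentially many candidates to fit the feedback so far. A campaign that must prepare its alternatives in advance cannot behave in this way. Call each seed set that a policy may end up with a *plan*. We ask:

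> How much can a policy gain from feedback if it has only $M$ plans?

One might expect two plans to give a constant-factor gain, since a single early observation could redirect almost the whole budget. We show that with myopic feedback this never happens for large $k$. More generally, suppose that each seed's cascade is observed for $d$ steps. Then the order of the gain is governed by the single quantity $d\ln M/k$.

We give two sets of results. The first concerns the adaptivity gap (Section 3). For finite $d$, a policy whose seed set has entropy $H\le\ln M$ gains a factor of at most $1+\sqrt{2dH/k}+dH/k$ over the best non-adaptive solution (Theorem 1). This holds on every graph, however the policy processes its feedback. Conversely, for all $d\ge 1$ and $k,M\ge2$, there is a graph on which $M$ plans gain a factor of $1+\frac1{100}\min\{1,\sqrt{d\ln M/k}\}$ (Theorem 3). The bounds match up to an absolute constant in the second term when $d\ln M\le k$. For myopic feedback, the bound of $4$ from [14] covers all remaining values of $M$.

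The second concerns the greedy algorithms (Section 4). Peng and Chen showed that greedy and adaptive greedy can fall below $0.61$ times the myopic adaptive optimum, and hence below $1-1/e$. We show that this requires a competing policy with $e^{\Omega(k)}$ plans (Theorem 4).

The upper bound rests on a concentration inequality (Theorem 2). Observe the cascade of a fixed set of $k$ seeds for $d$ steps, and forecast its final size by the conditional expectation. We show that the forecast exceeds $1+\varepsilon$ times the non-adaptive optimum with probability $e^{-\Omega(\varepsilon^2k/d)}$, for $0<\varepsilon\le1$. This is true even when one node carries most of the influence. Informally, a node that is important enough to make the forecast volatile could have been seeded.

**Related Work.** Golovin and Krause [9] introduced myopic and full-adoption feedback. Models between the two were studied by Yuan and Tang [20] and Tong [18]. For myopic feedback, D'Angelo, Poddar and Vinci [5] give an adaptivity gap of at most $2e/(e-1)$ and a ratio of $1-1/\sqrt e$ for adaptive greedy. For full-adoption feedback, Chen and Peng [4] treat special graph classes. On general $n$-node graphs, de Azevedo and Hennebelle [6] place that gap between $2.618$ and $O(\log n/\log\log n)$. Adaptivity gaps for stochastic submodular problems appear in [1, 3, 10]. None of these bounds tends to $1$ for simple policies.

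Esfandiari, Karbasi and Mirrokni [7] limit the number of adaptive rounds. This is a different restriction, since one round can lead to exponentially many plans. Limiting the number of plans is known as finite adaptability in robust optimization [2]. We know of no earlier study of it for influence maximization.

The closest technical work concerns cascades that stop after $\tau$ steps. Sadeh, Cohen and Kaplan [16] bound the variance of the spread by $\tau$ times its mean times the largest influence of a single node. They also use a critical branching process to show that the factor $\tau$ is needed, and our lower bound builds on that idea. Spaeh, Haris, Ene and Nguyen [17] prove exponential tail bounds with the same parameters, extending work of Vondrák [19]. The largest single-node influence can be close to the optimum itself, and these bounds then allow constant relative fluctuations. Our inequality replaces it by $1/k$ times the optimum. In exchange, it controls deviations above the optimum rather than around the mean.

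Our proof borrows three general ideas: concentration through size-biased couplings [8], the spine of a size-biased branching process [12], and the entropy bound on selection bias [15].

## 2 Model and Problem Definition

**Diffusion Model.** An influence graph $G=(V,E,p)$ is a finite directed graph with a probability $p_e$ on each edge. A *realization* $\phi\subseteq E$ is a set of live edges, and the other edges are blocked. In the random realization $\Phi$, each edge $e$ is live independently with probability $p_e$.

Let $\mathrm{dist}_\phi(S,v)$ be the length of a shortest live path from $S$ to $v$. Let $f(S,\phi)$ be the number of nodes at finite distance from $S$. The *influence spread* $\sigma(S)=\mathbb E[f(S,\Phi)]$ is monotone and submodular [11]. We write
$$\mathrm{OPT}_N=\mathrm{OPT}_N(G,k)=\max_{S\subseteq V,\ |S|\le k}\sigma(S).$$

**Feedback Model.** Fix a horizon $d\in\{1,2,\dots,\infty\}$. An edge $(u,v)$ is *visible from $S$* in $\phi$ if $\mathrm{dist}_\phi(S,u)<d$. The *view from $S$* lists the visible edges and their states. Thus $d=1$ is myopic feedback and $d=\infty$ is full-adoption feedback. The horizon limits only what is seen; the cascade itself runs to completion.

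A breadth-first search finds the view by examining exactly the visible edges, one at a time. This gives two facts.

- **(V1)** If $S\subseteq T$, the view from $T$ determines the view from $S$.
- **(V2)** Changing edges that are not visible from $S$ does not change the view from $S$. So, given this view, those edges are independent and have their original probabilities.

**Adaptive Policies.** A policy $\pi$ with budget $k$ selects at most $k$ seeds sequentially. Each decision is a function of the seeds selected so far and the view from them. Let $V(\pi,\phi)$ be the final seed set, and let $\sigma(\pi)=\mathbb E[f(V(\pi,\Phi),\Phi)]$. We consider deterministic policies. Our upper bounds extend to randomized ones by conditioning on their coins and using concavity in the entropy.

**Definition 1 (Plans and entropy).** A *plan* of $\pi$ is a set $S$ with $P_S:=\Pr[V(\pi,\Phi)=S]>0$. The *entropy* of $\pi$ is $H(\pi)=\sum_S P_S\ln(1/P_S)$.

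The distribution $(P_S)$ is the random-walk non-adaptive policy used in [10, 14]. A policy with $M$ plans has $H(\pi)\le\ln M$, and its decision tree has at least $M$ leaves. A policy that acts on a $b$-bit summary of its feedback has at most $2^b$ plans.

**Definition 2 (Adaptivity gap with $M$ plans).** Let $\mathrm{gap}_d(k,M)$ be the supremum of $\sigma(\pi)/\mathrm{OPT}_N(G,k)$ over all influence graphs $G$ and all policies $\pi$ with horizon $d$, budget $k$ and at most $M$ plans.

## 3 Adaptivity Gap with Few Plans

### 3.1 Upper Bound on the Adaptivity Gap

Throughout this subsection, $d$ is finite.

**Theorem 1.** *Under the IC model, let $\pi$ be a policy with budget $k$ and finite horizon $d$, and let $x=dH(\pi)/k$. Then*
$$\sigma(\pi)\le\bigl(1+\sqrt{2x}+x\bigr)\,\mathrm{OPT}_N.$$
*Moreover, if $\sigma(\pi)\ge(1+\varepsilon)\mathrm{OPT}_N$ for some $\varepsilon>0$, then $H(\pi)\ge\frac kd\bigl(\varepsilon-\ln(1+\varepsilon)\bigr)$.*

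**Proof outline.** The value of a policy is the expected forecast of the plan it chooses (Lemma 1). It therefore suffices to bound the exponential moments of the forecast of a fixed set.

The forecast need not be monotone in the live edges, because an additional live edge can expose blocked ones. A single edge can also change it by a constant fraction of $\mathrm{OPT}_N$. We deal with both difficulties by adding seeds. First, biasing the realization in proportion to the spread helps no more than adding $d$ fixed seeds (Lemma 2). Second, we maximize the logarithm of the exponential moment over sets of *all* sizes, with a charge for each seed beyond the budget. At the maximizer, $d$ further seeds cannot help much, and this yields a differential inequality. Lemma 3 shows that the charge is large enough.

**Definition 3 (Forecast).** The *forecast* of $S\subseteq V$ is the random variable
$$Y_S=\mathbb E\bigl[f(S,\Phi)\mid\text{the view from }S\bigr].$$

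The next three lemmas are proved in Appendix A.

**Lemma 1.** *For every policy $\pi$, we have $\sigma(\pi)=\mathbb E[Y_{V(\pi,\Phi)}]$.*

The second lemma is the key step. Its proof conditions on a shortest live path to a target, of which at most $d$ edges are visible.

**Lemma 2.** *For every $T\subseteq V$ and every nondecreasing convex function $h:\mathbb R\to[0,\infty)$,*
$$\mathbb E[Y_T\,h(Y_T)]\le\sigma(T)\max_{Q\subseteq V,\ |Q|\le d}\mathbb E[h(Y_{T\cup Q})].$$

Write $\|T\|=\max\{k,|T|\}$.

**Lemma 3.** *For every $T\subseteq V$, we have $\sigma(T)\le\|T\|\cdot\mathrm{OPT}_N/k$.*

Together, Lemmas 2 and 3 give the concentration inequality.

**Theorem 2.** *Under the IC model with finite horizon $d$, every set $S$ of at most $k$ nodes satisfies*
$$\mathbb E\exp\Bigl(\theta\cdot\frac{k\,Y_S}{d\,\mathrm{OPT}_N}\Bigr)\le(1-\theta)^{-k/d}\qquad\text{for }0\le\theta<1.$$
*Consequently, $\Pr[Y_S\ge r\,\mathrm{OPT}_N]\le\exp\bigl(-\frac kd(r-1-\ln r)\bigr)$ for all $r\ge1$.*

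*Proof.* Put
$$X_T=\frac{k\,Y_T}{d\,\mathrm{OPT}_N},\qquad L_T(\theta)=\ln\mathbb E\,e^{\theta X_T},\qquad c(\theta)=-\ln(1-\theta).$$
Note that $c'=e^c$, and that $\mathbb E X_T\le\|T\|/d$ by Lemma 3. Fix $\theta_0\in(0,1)$ and $\eta>0$, and consider
$$D(T,\theta)=L_T(\theta)-\frac{\|T\|}{d}\,c(\theta)-\eta\theta\qquad(T\subseteq V,\ 0\le\theta\le\theta_0).$$
There are finitely many sets, and $D$ is smooth in $\theta$. So $D$ attains its maximum at some pair $(T,\theta)$.

Suppose that $\theta>0$. For every $Q$ with $|Q|\le d$, maximality gives
$$L_{T\cup Q}(\theta)-L_T(\theta)\le\frac{\|T\cup Q\|-\|T\|}{d}\,c(\theta)\le c(\theta).$$
Lemma 2, applied to an exponential function, now gives
$$L_T'(\theta)=\frac{\mathbb E[X_Te^{\theta X_T}]}{\mathbb E\,e^{\theta X_T}}\le\mathbb E[X_T]\cdot\max_{|Q|\le d}e^{L_{T\cup Q}(\theta)-L_T(\theta)}\le\frac{\|T\|}{d}\,e^{c(\theta)}=\frac{\|T\|}{d}\,c'(\theta).$$
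Hence $\partial_\theta D(T,\theta)\le-\eta$. A slightly smaller $\theta$ then increases $D$, which is a contradiction.

So the maximum is attained at $\theta=0$, where $D=0$. Letting $\eta\to0$ gives $L_S(\theta_0)\le\frac kd\,c(\theta_0)$ whenever $|S|\le k$. The tail bound follows from Markov's inequality with $\theta=1-1/r$. ∎

*Proof of Theorem 1.* Let $\mathbf S=V(\pi,\Phi)$ and $r=\sigma(\pi)/\mathrm{OPT}_N$. We may assume that $r>1$. By Lemma 1, $\mathbb E X_{\mathbf S}=kr/d$. For $0\le\theta<1$, Jensen's inequality and Theorem 2 give
$$\frac{\theta kr}{d}-H(\pi)=\mathbb E\ln\bigl(P_{\mathbf S}\,e^{\theta X_{\mathbf S}}\bigr)\le\ln\sum_SP_S\,\mathbb E\,e^{\theta X_S}\le\frac kd\,c(\theta).$$
Taking $\theta=1-1/r$ yields
$$r-1-\ln r\le x.\tag{1}$$
The left side is increasing for $r\ge1$, so (1) proves the second statement.

For the first statement, put $s=\sqrt{2x}$. Since $1+s+s^2/2\le e^s$, the left side of (1) at $r=1+s+s^2/2$ is at least $s^2/2=x$. Hence $r\le1+s+s^2/2$. ∎

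**Remark.** It matters that every node can be seeded. Take two targets that carry all the weight and cannot be seeded, and a hub joined to each of them with probability $1/2$. Give each target $k-1\ge1$ private in-neighbors, with edge probability $1-e^{-1/(k-1)}$.

By convexity, a non-adaptive solution achieves at most $2-e^{-1/2}$ with the hub, and at most $2(1-1/e)$ without it. Now seed the hub, followed by the in-neighbors of the first target if the hub missed it, and those of the second target otherwise. This myopic policy has two plans and achieves $1+\frac34(1-1/e)$. Its gain exceeds $5\%$ for every $k\ge2$.

### 3.2 Lower Bound

**Theorem 3.** *Under the IC model, for all $d\in\{1,2,\dots,\infty\}$ and all integers $k,M\ge2$,*
$$\mathrm{gap}_d(k,M)\ge1+\frac1{100}\min\Bigl\{1,\sqrt{\frac{d\ln M}{k}}\Bigr\}.$$
*This holds already on acyclic graphs.*

*Proof Sketch.* A hub reaches $b\approx\min\{\log_2M,k\}$ pairs of groups, each containing $m\approx k/b$ targets. It reaches each group through a critical branching process of depth about $\min\{d,m\}$. The number of missed targets in a group then fluctuates by order $\sqrt{m\min\{d,m\}}$, although no intermediate node is worth seeding. The policy seeds the worse group of each pair, which takes $2^b$ plans. The full proof is in Appendix B. ∎

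**Corollary 1.** *Let $k,M\ge2$. If $d\ln M\le k$, then*
$$1+\frac1{100}\sqrt{\frac{d\ln M}{k}}\ \le\ \mathrm{gap}_d(k,M)\ \le\ 1+\frac52\sqrt{\frac{d\ln M}{k}}.$$
*Along any sequence of parameters with $k,M\ge 2$, the gap tends to $1$ if and only if $d\ln M/k\to0$. For myopic feedback and all $k,M\ge2$,*
$$\mathrm{gap}_1(k,M)=1+\Theta\bigl(\min\{1,\sqrt{\ln M/k}\}\bigr).$$
*For full-adoption feedback, $\mathrm{gap}_\infty(k,2)\ge1.01$ for all $k\ge2$.*

*Proof.* Combine Theorems 1 and 3, using $H(\pi)\le\ln M$ and $\sqrt{2x}+x\le\frac52\sqrt x$ for $x\le1$. For $d=1$ and $\ln M>k$, use the fact that every myopic policy satisfies $\sigma(\pi)\le4\,\mathrm{OPT}_N$ [14, Theorem 1]. ∎

For example, suppose that a myopic policy bases its decisions only on $R$ reports of the number of nodes activated so far. On an $n$-node graph it has at most $(n+1)^R$ plans. Its gain therefore vanishes when $R\ln n=o(k)$.

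## 4 Adaptive and Non-Adaptive Greedy Algorithms

The *greedy* algorithm adds, $k$ times, a node of largest marginal influence spread. The *adaptive greedy* algorithm does the same with marginal gains conditioned on the myopic feedback received so far. We assume exact marginal gains.

**Theorem 4.** *Under the IC model, let $\pi$ be a policy with budget $k$ and finite horizon $d$, and let $x=dH(\pi)/k$. Both greedy and adaptive greedy achieve influence spread at least*
$$\frac{1-1/e}{1+\sqrt{2x}+x}\;\sigma(\pi).$$
*In particular, if either algorithm achieves at most $0.61\,\sigma(\pi)$, then $\pi$ has at least $\exp\bigl(k/(1600d)\bigr)$ plans.*

*Proof.* Greedy achieves at least $(1-1/e)\mathrm{OPT}_N$ [11, 13], and so does adaptive greedy [14, Appendix C]. The first claim now follows from Theorem 1. In the second claim, $r=\sigma(\pi)/\mathrm{OPT}_N\ge(1-1/e)/0.61>1.0362$. Inequality (1) then gives $x>1/1600$. ∎

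So both algorithms are $(1-1/e-o(1))$-approximate against all myopic policies with $e^{o(k)}$ plans. This range cannot be extended to $4^k$ plans. In the examples of [14, Appendix C], the ratio tends to $(e^2+1)/(e+1)^2<0.61$, and the competing policy depends on the states of fewer than $2k$ edges.

## 5 Conclusion and Future Work

We have determined the order of the gain available to a policy with $M$ plans and horizon $d$ in the IC model, throughout the range $d\ln M\le k$. A gain of a factor $1+\varepsilon$, for small $\varepsilon$, becomes possible when $d\ln M$ is of order $\varepsilon^2k$. In this worst-case sense, a longer horizon substitutes for bits of feedback.

Several questions remain. First, we have not determined the leading constant, which lies between $1/100$ and $\sqrt2$. Second, our bounds do not match for $d\ge2$ when $d\ln M$ is much larger than $k$, and they do not improve the known bounds for unrestricted policies. Third, Lemma 2 uses the independence of individual edges, and we do not know whether it holds for general submodular threshold models. Finally, it would be useful to compute a near-optimal policy with a prescribed number of plans.

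## Appendix A: Missing Proofs of Section 3.1, Adaptivity Upper Bound

### Proof of Lemma 1

Suppose that $V(\pi,\phi)=S$, and that $\phi'$ has the same view from $S$ as $\phi$. By (V1), the two realizations have the same view from every subset of $S$. By induction on the steps, $\pi$ makes the same decisions on both, so $V(\pi,\phi')=S$.

The event $\{V(\pi,\Phi)=S\}$ is therefore determined by the view from $S$. It follows that
$$\sigma(\pi)=\sum_S\mathbb E\bigl[\mathbf 1\{V(\pi,\Phi)=S\}\,f(S,\Phi)\bigr]=\sum_S\mathbb E\bigl[\mathbf 1\{V(\pi,\Phi)=S\}\,Y_S\bigr].\qquad∎$$

### Proof of Lemma 2

**Step 1: decomposition by shortest paths.** For each node $v$, order the simple paths of $G$ from $T$ to $v$ by length, breaking ties in a fixed way. Paths of length zero are included. Let $A_\gamma$ be the event that $\gamma$ is the first live path in the order for its endpoint. Then
$$f(T,\Phi)=\sum_\gamma\mathbf 1_{A_\gamma},\qquad\sum_\gamma\Pr[A_\gamma]=\sigma(T).$$
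Since $h(Y_T)$ is a function of the view from $T$,
$$\mathbb E[Y_Th(Y_T)]=\mathbb E[f(T,\Phi)\,h(Y_T)]=\sum_{\gamma:\,\Pr[A_\gamma]>0}\Pr[A_\gamma]\;\mathbb E[h(Y_T)\mid A_\gamma].$$
Fix $\gamma=(v_0,\dots,v_\ell)$ with $\Pr[A_\gamma]>0$, and let $Q=\{v_i:1\le i\le\min\{d,\ell\}\}$. It suffices to prove that
$$\mathbb E[h(Y_T)\mid A_\gamma]\le\mathbb E[h(Y_{T\cup Q})].\tag{2}$$

**Step 2: the conditional distribution.** Let $\mu$ be the distribution of $\Phi$ given $A_\gamma$. It has two properties.

**(a)** *On $A_\gamma$, every edge of $\gamma$ that is visible from $T$ has its head in $Q$.*

Indeed, $\gamma$ is a shortest live path, so $\mathrm{dist}_\Phi(T,v_i)=i$. The edge $(v_i,v_{i+1})$ is thus visible only if $i<d$.

**(b)** *Let $e$ be an edge outside $\gamma$. Let $\alpha$ be an event that prescribes the states of some other edges, with $\mu(\alpha)>0$. Then $\mu(e\text{ live}\mid\alpha)\le p_e$.*

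Indeed, blocking $e$ preserves both $A_\gamma$ and $\alpha$. Therefore
$$(1-p_e)\Pr[A_\gamma,\ \alpha,\ e\text{ live}]\le p_e\Pr[A_\gamma,\ \alpha,\ e\text{ blocked}],$$
which rearranges to the claim.

**Step 3: a coupling.** Let $(U_e)_{e\in E}$ be independent and uniform on $[0,1)$. The realization $\Phi'=\{e:U_e<p_e\}$ has the same distribution as $\Phi$.

Run the breadth-first search that finds the view from $T$, but answer its queries as follows. When it examines $e$, declare $e$ live if and only if
$$U_e<\mu(e\text{ live}\mid\text{the answers given so far}).$$
The resulting view $\psi$ is distributed as the view from $T$ under $\mu$.

Let $\mathcal G$ be the $\sigma$-field generated by the examined edges and their values $U_e$. Each query is determined by earlier answers. So, given $\mathcal G$, the unexamined values are still independent and uniform.

Let $\Phi''$ agree with $\psi$ on the examined edges and with $\Phi'$ on all other edges. Its view from $T$ is $\psi$. Write $y(\psi)$ for the value of $Y_T$ on that view. By (V2),
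$$y(\psi)=\mathbb E[f(T,\Phi'')\mid\mathcal G].\tag{3}$$

**Step 4: comparison with $T\cup Q$.** An edge that is live in $\Phi''$ and blocked in $\Phi'$ must have been examined. By (b) it lies on $\gamma$, and by (a) its head is in $Q$.

Take any live path from $T$ in $\Phi''$, and keep only the part after the last such edge, if there is one. What remains is a live path from $T\cup Q$ in $\Phi'$. Hence
$$\mathrm{dist}_{\Phi'}(T\cup Q,u)\le\mathrm{dist}_{\Phi''}(T,u)\qquad\text{for all }u\in V.$$
This has two consequences. First, $f(T,\Phi'')\le f(T\cup Q,\Phi')$. Second, every examined edge is visible from $T\cup Q$ in $\Phi'$.

Let $\mathcal H$ be generated by the edges visible from $T\cup Q$ in $\Phi'$, together with their values $U_e$. By the second consequence, the search of Step 3 can be replayed from this information. So $\mathcal G\subseteq\mathcal H$.

Given $\mathcal H$, the remaining values are independent and uniform, because these visible edges are also found by a breadth-first search. Thus $\mathbb E[f(T\cup Q,\Phi')\mid\mathcal H]=Y_{T\cup Q}(\Phi')$. Together with (3), this gives
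$$y(\psi)\le\mathbb E[f(T\cup Q,\Phi')\mid\mathcal G]=\mathbb E[Y_{T\cup Q}(\Phi')\mid\mathcal G].$$
Since $h$ is nondecreasing and convex, Jensen's inequality yields
$$\mathbb E[h(Y_T)\mid A_\gamma]=\mathbb E[h(y(\psi))]\le\mathbb E[h(Y_{T\cup Q}(\Phi'))].$$
This is (2). ∎

### Proof of Lemma 3

The claim is immediate if $|T|\le k$. Otherwise, list the nodes of $T$ in greedy order. By submodularity their marginal gains are nonincreasing. The first $k$ nodes therefore have spread at least $k\,\sigma(T)/|T|$, and this spread is at most $\mathrm{OPT}_N$. ∎

## Appendix B: Missing Proof of Section 3.2, Adaptivity Lower Bound

We first prove Theorem 3 with node weights in $\{0,1\}$, where the spread is the expected total weight reached. We remove the weights at the end.

**Construction.** Put
$$b=\min\{\lfloor\log_2M\rfloor,\ k-1\},\qquad m=\Bigl\lfloor\frac{k-1}{b}\Bigr\rfloor,\qquad t=\min\{d-1,\ m\},\qquad a=k-bm.$$
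Then $a,b,m\ge1$. Also $bm\ge k/2$, because $2bm\ge b(m+1)\ge k$.

The graph has $a$ *anchors* of weight $1$. One of them is the *hub*, and the others are isolated. It also has $2b$ disjoint *groups*, arranged in $b$ pairs. Each group contains $m$ *targets* of weight $1$.

If $t=0$, the hub has an edge of probability $1/2$ to every target. If $t\ge1$, each group also contains $t$ layers of $N$ *relays* of weight $0$, where $N$ is large. The edges are then as follows:

- from the hub to every relay of the first layer, with probability $m/N$;
- from every relay to every relay of the next layer in its group, with probability $1/N$;
- from every relay of the last layer to every target in its group, with probability $1-e^{-1/(2m)}$.

Let $q$ be the probability that the hub does not reach a given target. If $t=0$, then $q=1/2$. If $t\ge1$, let $Z$ be the number of last-layer relays that the hub reaches in the target's group. Counting live paths gives $\mathbb EZ\le m$. By Jensen's inequality, $q=\mathbb E\,e^{-Z/(2m)}\ge e^{-1/2}$. In both cases $q\ge1/2$.

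**Claim 1.** *We have $\mathrm{OPT}_N\le B$, where $B:=k+bm(1-q)\le3k/2$.*

*Proof.* From any relay, the expected number of live paths to targets is $m(1-e^{-1/(2m)})\le1/2\le q$. So every node other than the hub has spread at most $1$. A set without the hub thus has spread at most $k$.

The hub alone has spread $1+2bm(1-q)$. Given the hub, each of the other $a-1$ anchors has marginal gain $1$, and every remaining node has marginal gain at most $q$. By submodularity, a set of at most $k$ nodes containing the hub has spread at most
$$1+2bm(1-q)+(a-1)+bmq=B.\qquad∎$$

**The policy.** The policy $\pi$ first seeds all anchors. Since $t+1\le d$, it sees which targets the hub reaches. In each pair, it then seeds all $m$ targets of the group with more missed targets, breaking ties in a fixed way. It uses $k$ seeds and has at most $2^b\le M$ plans.

Let $J$ and $J'$ be the numbers of missed targets in the two groups of a pair. They are independent and identically distributed, with mean $mq$. Therefore
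$$\sigma(\pi)=a+2bm(1-q)+b\,\mathbb E\max\{J,J'\}=B+\frac b2\,\mathbb E|J-J'|.\tag{4}$$

**Claim 2.** *Let $t'=\max\{t,1\}$. For large enough $N$, we have $\mathbb E|J-J'|\ge\sqrt{mt'}/11$.*

*Proof.* We use the following consequence of Hölder's inequality:
$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}.\tag{5}$$
If $t=0$, then $J-J'$ is a sum of $2m$ independent uniform $\pm\frac12$ variables. Its second moment is $m/2$ and its fourth moment is at most $3m^2/4$. So (5) gives $\mathbb E|J-J'|\ge\sqrt{m/6}$.

Now let $t\ge1$, and let $Z,Z'$ be the last-layer counts of the two groups. Conditioning on them and applying Jensen's inequality gives
$$\mathbb E|J-J'|\ge m\,\mathbb E\bigl|e^{-Z/(2m)}-e^{-Z'/(2m)}\bigr|.\tag{6}$$

If $z$ relays of one layer are reached, the number reached in the next layer is binomial with parameters $N$ and $1-(1-1/N)^z$. So, as $N\to\infty$, $Z$ converges in distribution to generation $t$ of a branching process with $m$ ancestors and Poisson$(1)$ offspring. The function inside the expectation in (6) is bounded. It therefore suffices to prove a strict inequality for the limiting variables, which we again call $Z$ and $Z'$.

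For one ancestor, the cumulant generating function of generation $t$ is the $t$-fold iterate of $s\mapsto e^s-1$. The first cumulant stays equal to $1$, and one iteration maps $(\kappa_2,\kappa_3,\kappa_4)$ to
$$\bigl(\kappa_2+1,\ \ \kappa_3+3\kappa_2+1,\ \ \kappa_4+4\kappa_3+3\kappa_2^2+6\kappa_2+1\bigr).$$
By induction,
$$\kappa_2=t,\qquad\kappa_3=\frac{t(3t-1)}2,\qquad\kappa_4=\frac{t(2t-1)(3t-1)}2\le3t^3.$$

Put $\delta=t/m\le1$, $\Delta=(Z-Z')/m$ and $\Lambda=(Z+Z')/(4m)$. Then
$$\mathbb E\Delta^2=2\delta,\qquad\mathbb E\Delta^4\le12\delta^2+6\delta^3\le18\delta^2,\qquad\mathbb E\Lambda=\tfrac12,\qquad\mathrm{Var}\,\Lambda=\delta/8.$$
By (5), $\mathbb E|\Delta|\ge\frac23\sqrt\delta$. By Cauchy–Schwarz,
$$\mathbb E\bigl[|\Delta|(\Lambda-\tfrac12)\bigr]\le\delta/2\le\tfrac34\,\mathbb E|\Delta|.$$
So $\Lambda$ has mean at most $5/4$ under the distribution reweighted by $|\Delta|$. Jensen's inequality under that distribution gives $\mathbb E[|\Delta|e^{-\Lambda}]\ge e^{-5/4}\,\mathbb E|\Delta|$.

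Finally,
$$\bigl|e^{-Z/(2m)}-e^{-Z'/(2m)}\bigr|=2e^{-\Lambda}\sinh(|\Delta|/4)\ge\tfrac12|\Delta|e^{-\Lambda}.$$
The limit of the right side of (6) is thus at least $\frac13e^{-5/4}\,m\sqrt\delta>\sqrt{mt}/11$. ∎

**Completing the proof.** By (4) and the two claims,
$$\frac{\sigma(\pi)}{\mathrm{OPT}_N}-1\ge\frac{b\sqrt{mt'}}{22B}\ge\frac{\sqrt{bm\cdot bt'}}{33k}.$$

We check that $bt'\ge\frac14\min\{d\ln M,k\}$. If $b=k-1$, then $bt'\ge k/2$. Otherwise $b=\lfloor\log_2M\rfloor\ge\frac12\ln M$. Since $t'\ge\min\{d/2,m\}$, we then have $bt'\ge\min\{\frac14d\ln M,\ k/2\}$.

Using $bm\ge k/2$ and $33\sqrt8<94$, we obtain
$$\frac{\sigma(\pi)}{\mathrm{OPT}_N}\ge1+\frac1{94}\min\Bigl\{1,\sqrt{\frac{d\ln M}{k}}\Bigr\}.$$

To remove the weights, give each node of weight $1$ a private set of $w$ new out-neighbors, joined by edges of probability $1$. Seeding a new node is never better than seeding its parent. For any set of original nodes, the unweighted spread differs from $w$ times the weighted spread by at most the original number of nodes, in every realization. The same policy can be used, and its ratio converges to the weighted ratio as $w\to\infty$. For large $w$, the resulting acyclic graph proves Theorem 3. ∎
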